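\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\bigO}{\mathcal O}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{An integral test for the maximum deviation\\ of the Pearcey process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Pearcey process with a fixed parameter $\rho\in\R$. Let $N(x)$ be its number of points in $[-x,x]$, and let $\mu(x)=\frac{3\sqrt3}{4\pi}x^{4/3}-\frac{\sqrt3\rho}{2\pi}x^{2/3}$. For any nondecreasing or Lipschitz function $y\ge1$, we prove that the bound
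\[
|N(x)-\mu(x)|\le \frac{\sqrt2}{\pi}\Big(t-\frac34\log t+y(t)\Big),\qquad t=\frac43\log x,
\]
holds for all large $x$ with probability $1$ or $0$, according as $\int^\infty y(t)e^{-2y(t)}dt$ converges or diverges. The same test governs the ordered absolute values of the points. For Lipschitz $y$ we also find, up to constant factors, the probability that the bound fails somewhere beyond a given point. These results give the exact order of the rate of convergence in Charlier's global rigidity upper bounds, and they contain the lower bounds that he conjectured.
\end{abstract}

\noindent{\small{\sc AMS Subject Classification (2020)}: 60B20, 60F15, 60G55, 60G70, 35Q15.}

\noindent{\small{\sc Keywords}: Pearcey process, Rigidity, Integral test, Log-correlated fields.}

\subsection*{Introduction and statement of results}

When the limiting eigenvalue density of a large Hermitian random matrix has a cusp, the rescaled eigenvalues nearby are typically described by the Pearcey process. This process was found in Gaussian ensembles with an external source \cite{BH,TW,BK}. It also governs the cusps of Wigner-type matrices \cite{EKS} and occurs in random skew plane partitions \cite{OR}. For $\rho\in\R$, it is the determinantal process on $\R$ with kernel
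\[
K(x,y)=\frac1{(2\pi)^2}\int_0^\infty\Big(\int_{\R}e^{-\frac14t^4-\frac\rho2t^2+it(x+z)}dt\Big)\Big(\int_\Sigma e^{\frac14t^4+\frac\rho2t^2+it(y+z)}dt\Big)dz,
\]
where $\Sigma=(e^{\frac{\pi i}4}\infty,0)\cup(0,e^{\frac{3\pi i}4}\infty)\cup(e^{-\frac{3\pi i}4}\infty,0)\cup(0,e^{-\frac{\pi i}4}\infty)$. We keep $\rho$ fixed, and all constants may depend on it.

\medskip
Write $N(x)$ for the number of points in $[-x,x]$ and $0<x_1<x_2<\dots$ for the absolute values of the points. Set
\[
\mu(x)=\frac{3\sqrt3}{4\pi}x^{\frac43}-\frac{\sqrt3\rho}{2\pi}x^{\frac23},\qquad
\mathcal D(s)=\sup_{x>s}\frac{|N(x)-\mu(x)|}{\log x},\qquad
\mathcal D^*(k_0)=\sup_{k\ge k_0}\frac{|\mu(x_k)-k|}{\log k}.
\]
Combining the exponential moment asymptotics of Dai, Xu and Zhang \cite{DXZ} with a general theorem of Charlier and Claeys \cite{CC}, Charlier \cite[Theorem 1]{Ch} showed that for every $\epsilon>0$,
\begin{equation}\label{charlier}
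\lim_{s\to\infty}\PP\Big(\mathcal D(s)\le\frac{4\sqrt2}{3\pi}+\epsilon\Big)=1,\qquad
\lim_{k_0\to\infty}\PP\Big(\mathcal D^*(k_0)\le\frac{\sqrt2}{\pi}+\epsilon\Big)=1.
\end{equation}
He conjectured that both constants are sharp \cite[Conjecture 3]{Ch}.

\medskip
Our aim is to decide which envelopes eventually contain the process, and how likely the process is to leave them. Given $y:[1,\infty)\to[1,\infty)$, put
\[
m(t)=t-\frac34\log t,\qquad \mathcal E_y(t)=\frac{\sqrt2}\pi\big(m(t)+y(t)\big),
\]
and consider, for either choice of sign, the inequalities
\begin{align}
\pm\big(N(x)-\mu(x)\big)&\le \mathcal E_y\big(\tfrac43\log x\big),\label{envN}\\
\pm\big(k-\mu(x_k)\big)&\le \mathcal E_y(\log k).\label{envk}
\end{align}

\begin{theorem}\label{thm:test}
Let $y:[1,\infty)\to[1,\infty)$ be nondecreasing or Lipschitz, and fix a sign.
\begin{itemize}
\item[(a)] If $\int_1^\infty y(t)e^{-2y(t)}dt<\infty$, then almost surely \eqref{envN} holds for all large $x$ and \eqref{envk} holds for all large $k$.
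\item[(b)] If $\int_1^\infty y(t)e^{-2y(t)}dt=\infty$, then almost surely \eqref{envN} fails for arbitrarily large $x$ and \eqref{envk} fails for infinitely many $k$.
\end{itemize}
\end{theorem}

We write $F\asymp G$ when $F/G$ lies between two positive constants. Define
\[
p(t,y)=y\exp\Big(-2y-\frac{(y-\frac34\log t)^2}{t}\Big)=\frac{y}{t^{3/2}}\exp\Big(t-\frac{(m(t)+y)^2}{t}\Big).
\]

\begin{theorem}\label{thm:rate}
Let $y:[1,\infty)\to[1,\infty)$ be Lipschitz, and fix a sign. As $T\to\infty$, with constants depending on $y$,
\[
\PP\big(\eqref{envN}\text{ fails for some }x>e^{3T/4}\big)\asymp
\PP\big(\eqref{envk}\text{ fails for some }k\ge e^{T}\big)\asymp
\min\Big\{1,\int_T^\infty p(t,y(t))\,dt\Big\}.
\]
\end{theorem}

Special choices of $y$ give the following, where $\log_j$ is the $j$-fold iterated logarithm.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] For either sign, almost surely,
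\[
\limsup_{k\to\infty}\frac{\pm\frac{\pi}{\sqrt2}(\mu(x_k)-k)-\log k+\frac14\log_2k-\log_3k}{\log_4k}=\frac12 .
\]
The same holds as $x\to\infty$ with $N(x)-\mu(x)$ in place of $\mu(x_k)-k$ and $x^{4/3}$ in place of $k$ in the logarithms.
\item[(b)] For fixed $\epsilon>0$, the rates of convergence in \eqref{charlier} are
\[
\PP\Big(\mathcal D(s)>\frac{4\sqrt2}{3\pi}+\epsilon\Big)\asymp\frac{s^{-\sqrt2\pi\epsilon-\frac38\pi^2\epsilon^2}}{\sqrt{\log s}},\qquad
\PP\Big(\mathcal D^*(k_0)>\frac{\sqrt2}{\pi}+\epsilon\Big)\asymp\frac{k_0^{-\sqrt2\pi\epsilon-\frac12\pi^2\epsilon^2}}{\sqrt{\log k_0}}.
\]
\item[(c)] Almost surely, $\mathcal D(s)=\frac{4\sqrt2}{3\pi}$ and $\mathcal D^*(k_0)=\frac{\sqrt2}\pi$ for all large $s$ and $k_0$. Moreover, as $s,k_0\to\infty$,
\[
\PP\Big(\mathcal D(s)\ne\frac{4\sqrt2}{3\pi}\Big)\asymp\frac{\log_2s}{\sqrt{\log s}},\qquad
\PP\Big(\mathcal D^*(k_0)\ne\frac{\sqrt2}{\pi}\Big)\asymp\frac{\log_2k_0}{\sqrt{\log k_0}}.
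\]
\end{itemize}
\end{corollary}

\begin{remark}
Part (c) contains both \eqref{charlier} and \cite[Conjecture 3]{Ch}. We do not identify the constants hidden in $\asymp$, and we do not revisit the central limit theorem of \cite{Ch}.
\end{remark}

The closest later work on the Pearcey process is that of Charlier and Moreillon \cite{CM}, who obtained the joint exponential moments of $N$ at a fixed number of macroscopically separated points. For the $\mathrm{Sine}_\beta$ process, Holcomb and Paquette \cite{HP} found the leading order of the maximum deviation; see also \cite{BSZ} for recent exponential moment estimates. Exponential moments were used to find the leading order of maxima in unitary ensembles in \cite{LP,CFLW}. Maxima are known up to a tight error for circular $\beta$-ensembles \cite{CMN}, where independent Verblunsky coefficients are available. The tail $ye^{-2y}$ goes back to branching Brownian motion \cite{Br}, and it was established for the Riemann zeta function in \cite{ABR}. Hu \cite{Hu} gave an integral test, of a different form, for the extremal particle of a branching random walk. We know of no earlier test like Theorem \ref{thm:test} for a point process of random matrix theory.

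\medskip
An integral test requires tail estimates that are sharp up to constants, and we obtain them in three stages. First, we compute complex exponential moments of a smoothed counting function, at arbitrarily many scales at once and down to the microscopic scale. Here we use the Riemann--Hilbert description of $K$ from \cite{BK,DXZ}, the theory of integrable kernels \cite{IIKS}, and the $\bar\partial$ method of McLaughlin and Miller \cite{MM}. Second, we add a band-limited noise and deduce that joint densities are within a factor $1\pm\epsilon$ of their Brownian counterparts, in any dimension. Band-limited functions were used for barrier events in \cite{ABR}; the uniformity in the dimension here comes from the coefficient bound behind Bohr's phenomenon on the $\ell^1$ ball \cite{Ai}. Third, we apply Bramson's barrier method \cite{Br}.

\subsection*{Proofs of the main results}

The letters $c,C$ denote positive constants that may change from line to line. We use the following known asymptotics (\cite[Theorem 2.3]{DXZ} and \cite[Theorem 1.4]{CM}): for each fixed $\gamma\in\R$,
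\begin{equation}\label{mom}
\E\, e^{\gamma(N(x)-\mu(x))}\asymp x^{\frac{2\gamma^2}{3\pi^2}}\qquad\text{as }x\to\infty .
\end{equation}
Let
\[
\mathcal H(v)=\frac\pi{\sqrt2}\big(N(e^{3v/4})-\mu(e^{3v/4})\big),\qquad \mathcal M_n^\pm=\sup_{n\le v\le n+1}\pm\mathcal H(v).
\]
The main results follow from the next proposition, whose proof occupies the remaining sections.

\begin{proposition}\label{prop:block}
Fix $A\ge1$ and a sign. There are $n_0,c,C>0$ with the following property. Let $\mathcal J$ be a set of integers $n\ge n_0$, and let $y_n\in[1,An]$ for $n\in\mathcal J$. Put $E_n=\{\mathcal M_n^\pm>m(n)+y_n\}$ and $p_n=p(n,y_n)$. Then
\begin{itemize}
\item[(i)] $\PP(E_n)\le Cp_n$ for $n\in\mathcal J$;
\item[(ii)] $\PP(\bigcup_{n\in\mathcal J}E_n)\ge c\min\{1,\sum_{n\in\mathcal J}p_n\}$;
\item[(iii)] if $\sum_{n\in\mathcal J}p_n=\infty$, then almost surely infinitely many $E_n$ occur.
\end{itemize}
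\end{proposition}

Note that $\log p(t,y)$ has bounded gradient on $\{t\ge1,\ 1\le y\le At\}$. Bounded shifts of $t$ and $y$ therefore change $p$ by a bounded factor.

\begin{proof}[Proof of Theorems \ref{thm:test} and \ref{thm:rate}]
Let $\mathcal G_T$ be the event that $|N(x)-\mu(x)|\le\mu(x)/2$ for all $x\ge e^{3T/4}$. Chernoff's bound and \eqref{mom} along a fine geometric grid, together with the monotonicity of $N$, give $\PP(\mathcal G_T^c)\le C\exp(-ce^T)$.

Call $\frac43\log x$ the scale of $x$, and $\log k$ the scale of $k$. On $\mathcal G_T$, at scales above $T+C$, the scales of $x$ and of $k=N(x)$ differ by $\bigO(1)$, and
\[
k-\mu(x_{k+1})\le N(x)-\mu(x)\le k-\mu(x_k)=N(x_k)-\mu(x_k).
\]
For a large constant $b_0$, set
\[
y_n^-=\inf_{|t-n|\le b_0}y(t)-2b_0,\qquad y_n^+=\sup_{|t-n|\le b_0}y(t)+2b_0 .
\]
Since $|m'|\le1$, the following hold on $\mathcal G_T$, for large $T$ and at scales above $T+2b_0$.
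\begin{itemize}
\item If \eqref{envN} or \eqref{envk} fails at scale $t$, then $\mathcal M_n^\pm>m(n)+y_n^-$ for some $n$ with $|n-t|\le b_0$.
\item If $\mathcal M_n^\pm>m(n)+y_n^+$, then each of \eqref{envN} and \eqref{envk} fails at some scale within $b_0$ of $n$.
\end{itemize}

We always have $p(t,y)\le ye^{-2y}$, and $p(t,y)\asymp ye^{-2y}$ for $1\le y\le\sqrt t$. In case (a) of Theorem \ref{thm:test}, $y(t)\to\infty$, and $y_n=\min\{y_n^-,n\}$ satisfies $\sum y_ne^{-2y_n}<\infty$. The claim follows from (i) and the Borel--Cantelli lemma. In case (b), $\sum y_n^+e^{-2y_n^+}=\infty$, and the terms with $y_n^+>\sqrt n$ have a finite sum. The claim follows from (iii), applied to the remaining indices.

For Theorem \ref{thm:rate}, note that $y(t)\le At$ for some $A$, and that $t\mapsto\log p(t,y(t))$ is Lipschitz. Hence $\sum_{n\ge T+\bigO(1)}p(n,y(n))\asymp\int_T^\infty p(t,y(t))dt\ge e^{-CT}$, and $\PP(\mathcal G^c_{T-4b_0})$ is negligible in comparison. The lower bounds follow from (ii) with $y_n^+$. The upper bounds follow from $\PP(\mathcal M_n^\pm>m(n)+y_n^-)\le Cp(n,y(n))$. This is (i) if $y_n^-\ge1$, and otherwise it is trivial because $p(n,y(n))\ge c$.
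\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (a), take $y(t)=\frac12\log t+\log_2t+\kappa\log_3t$ for large $t$. The integral in Theorem \ref{thm:test} converges exactly when $\kappa>\frac12$.

Next take $y(t)=(a-1)t+\frac34\log t$ for large $t$, where $a\ge1$. Then $\mathcal E_y(t)=\frac{\sqrt2}\pi at$ and $p(t,y(t))=y(t)t^{-3/2}e^{(1-a^2)t}$. The integral in Theorem \ref{thm:rate} is of order $T^{-1/2}e^{(1-a^2)T}$ if $a>1$, and of order $T^{-1/2}\log T$ if $a=1$. The choices $a=1+\frac{3\pi\epsilon}{4\sqrt2}$ and $a=1+\frac{\pi\epsilon}{\sqrt2}$ give (b).

Finally, Theorem \ref{thm:test}(b) with $y\equiv1$ shows that almost surely $\mathcal D(s)\ge\frac{4\sqrt2}{3\pi}$ and $\mathcal D^*(k_0)\ge\frac{\sqrt2}\pi$ for all $s,k_0>1$. Part (c) now follows from Theorems \ref{thm:test}(a) and \ref{thm:rate} with $a=1$.
\end{proof}

\subsection*{Exponential moments of the smoothed counting function}

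For $z=re^{i\varphi}$ with $0<\varphi\le\frac1{10}$, let $\Gamma_z=\{re^{i\theta}:\varphi\le|\theta|\le\pi-\varphi\}$, oriented counterclockwise. Define
\[
f_z(w)=\frac1{2\pi i}\int_{\Gamma_z}\frac{da}{a-w}=\frac1{2\pi i}\log\frac{w^2-\bar z^2}{w^2-z^2},\qquad
X(z)=\frac\pi{\sqrt2}\Big(\sum_{k\ge1}f_z(x_k)-\int_0^\infty f_z\,d\mu\Big).
\]
On $\R$, the function $f_z$ is a real and even smoothing of $1_{[-r,r]}$, and it is $\bigO(w^{-2})$ at infinity. With $\omega=e^{2\pi i/3}$, $u=z^{2/3}$ and $v=(z')^{2/3}$, put
\[
\mathcal C(z,z')=\frac12\log\frac{|u-\omega v|\,|u-\omega^2v|}{|u-\bar v|\,|u-\omega^2\bar v|}.
\]
For real arguments this is $\pi^2/2$ times the covariance found in \cite{CM}. The three factors containing $\omega$ are comparable to $\max\{|u|,|v|\}$. Hence, for $z'=r'e^{i\varphi'}$,
\begin{equation}\label{cov}
\mathcal C(z,z')=\frac12\log^+\frac1{|\log(r/r')|+\varphi+\varphi'}+\bigO(1),\qquad
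\mathcal C(z,z')=\bigO\big((r/r')^{2/3}\big)\ \text{ if }r'\ge2r.
\end{equation}
We say that $z$ is \emph{$\eta$-admissible over} $x>0$ if $\max\{|\log(r/x)|,\eta x^{-4/3}\}\le\varphi\le\frac1{10}$.

\begin{proposition}\label{prop:laplace}
There is $\delta>0$ such that the following holds for every $\Lambda>0$ and all $\eta\ge\eta_0(\Lambda)$. Let $0<x\le x'$, and let $z_j$ be finitely many points, each $\eta$-admissible over $x$ or over $x'$. If $\lambda_j\in\mathbb C$ satisfy $\sum|\lambda_j|\le\Lambda$ and $\sum|\im\lambda_j|\le\delta$, then
\[
\E\exp\Big(\sum_j\lambda_jX(z_j)\Big)=\exp\Big(\frac12\sum_{j,k}\lambda_j\lambda_k\,\mathcal C(z_j,z_k)+\bigO(\eta^{-1/12})\Big).
\]
The implied constant depends only on $\Lambda$ and $\rho$. In particular, it does not depend on the number of points.
\end{proposition}

We first recall the Riemann--Hilbert description of $K$, in a notation suited to the proof. For $z\notin\R$, label the cube roots $\tau_k=\tau_k(z)$ of $z$ so that
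\[
|\arg\tau_3|<\tfrac\pi3<|\arg\tau_1|<\tfrac{2\pi}3<|\arg\tau_2|.
\]
Let $\theta_k=\frac34\tau_k^4+\frac\rho2\tau_k^2$ and $\Theta=\diag(\theta_1,\theta_2,\theta_3)$. Put $\varsigma=\sgn\im z$, and let $(l,l')=(2,3)$ if $\re z>0$ and $(l,l')=(3,2)$ if $\re z<0$. Crossing $\R$ exchanges $\tau_1$ and $\tau_l$. In the four \emph{side sectors} $0<|\im z|<|\re z|$ set $J=I+e_l(\varsigma e_1+e_{l'})^{\sf T}$, and set $J=I$ where $|\im z|>|\re z|$. Finally let $\mathbf b=e_2+e_3$. The subscripts $\pm$ denote boundary values on $\R$ from above and below.

\begin{theorem}[\cite{BK}; see {\cite[Section 3.1]{DXZ}}]\label{thm:BK}
There is a $3\times3$ matrix function $\Psi$ which, in each of these six sectors, is the restriction of an entire function with constant nonzero determinant, and which has the following properties.
\begin{itemize}
\item[(1)] $\Psi^0=\Psi J$ is analytic off $\R$, and $\Psi^0_+=\Psi^0_-(I+e_1\mathbf b^{\sf T})$. The jump of $\Psi$ on $\R$ exchanges the columns $1$ and $l$, up to a sign.
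\item[(2)] $K(\xi,\xi')=\dfrac{\mathbf b^{\sf T}\Psi^0_+(\xi')^{-1}\Psi^0_+(\xi)e_1}{2\pi i(\xi-\xi')}$.
\item[(3)] $M:=\Psi e^{-\Theta}=(I+\bigO(1/z))M_0$ as $z\to\infty$. Here the $k$-th column of $M_0$ is $\pm(\tau_k^{-1},1,\tau_k)^{\sf T}$, with a sign that is constant in each half-plane.
\end{itemize}
\end{theorem}

Let $\jp z=1+|z|$. The rows of $M_0^{-1}$ are $\pm\frac13(\tau_k,1,\tau_k^{-1})$, so (3) gives
\begin{align}
\|M(w)^{-1}M(z)\|&\le C\max\{\jp z/\jp w,\jp w/\jp z\}^{1/3},\label{M1}\\
[M(w)^{-1}M(z)]_{jk}&=\pm\frac13\Big(\frac{\tau_k(z)}{\tau_j(w)}+1+\frac{\tau_j(w)}{\tau_k(z)}\Big)+\bigO(|z|^{-1/3})\qquad\text{if }|w|\asymp|z|\ge1.\label{M2}
\end{align}
The sign is $+$ if $j=k$ and $z,w$ lie in the same half-plane.

For $0<\arg z<\frac\pi4$ we have $\theta_2-\theta_1=\pi i\mu(z)$ and $\theta_2-\theta_3=\frac34(\omega-1)z^{4/3}+\bigO(z^{2/3})$. By symmetry, in all side sectors,
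\begin{equation}\label{decay}
|e^{\theta_l-\theta_1}|+|e^{\theta_l-\theta_{l'}}|\le C\exp\big(-c|\im z|\jp z^{1/3}\big).
\end{equation}
On $\R$ we have $\re\theta_1=\re\theta_l$ and $\theta_{1,-}(\xi)-\theta_{1,+}(\xi)=\pi i\sgn(\xi)\mu(|\xi|)$.

\begin{proof}[Proof of Proposition \ref{prop:laplace}]
Write $f_j=f_{z_j}$, $\Gamma_j=\Gamma_{z_j}$ and $f=\frac\pi{\sqrt2}\sum\lambda_jf_j$. We will construct a matrix $\Phi$, analytic off $\R$, with
\begin{equation}\label{jump}
\Phi_+=\Phi_-(I+e^fe_1\mathbf b^{\sf T}).
\end{equation}
To measure distances in units of the local spacing, let
\[
D(z,w)=\big|z\jp z^{1/3}-w\jp w^{1/3}\big|\asymp|z-w|(\jp z+\jp w)^{1/3},\qquad q=(1+D)^{1/3}.
\]
Let $\Delta(w)$ be the $D$-distance from $w$ to $\{0,\pm x,\pm x'\}$. We may assume that both $x$ and $x'$ carry an admissible point, so that $x^{4/3}\ge\eta\ge1$.

\medskip\noindent\emph{Step 1: Szeg\H{o} functions.} With $\zeta_j=\tau_1(z_j)$, define
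\[
h_j(t)=\frac1{2\pi i}\int_{\tau_1(\Gamma_j)}\frac{d\tau}{\tau-t}=\frac1{2\pi i}\log\frac{t^2-\bar\zeta_j^2}{t^2-\zeta_j^2},\qquad h=\frac\pi{\sqrt2}\sum_j\lambda_jh_j .
\]
Since $\prod_k(\tau-\tau_k(z))=\tau^3-z$, we have $\sum_kh(\tau_k)=f$. Put
\[
g_2=h(\tau_2),\qquad g_3=h(\tau_3),\qquad g_1=h(\tau_1)-f=-g_2-g_3,\qquad G=\diag(g_1,g_2,g_3).
\]
Then $G$ is traceless and analytic off $\R$.

The real parts of $f_j$ and $h_j$ are sums of angles subtended by circular arcs, divided by $2\pi$, so they are uniformly bounded. The function $\im h_j(t)=-\frac1{2\pi}\log|(t^2-\bar\zeta_j^2)/(t^2-\zeta_j^2)|$ is bounded unless $|t|\asymp|\zeta_j|$. The distance from $\tau_2(z)$ or $\tau_3(z)$ to $\{\pm\zeta_j,\pm\bar\zeta_j\}$ is at least $c|\zeta_j|^{-3}$, by admissibility, and also at least $c|\im z||z|^{-2/3}$. Consequently, with an absolute constant $C_0$,
\begin{gather}
|\re g_k(z)|\le C+C_0\delta\log\jp z,\qquad |g_k'(z)|\le C/|\im z|,\label{G1}\\
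|\re(g_k(z)-g_k(w))|\le C+C_0\delta\log(1+D(z,w)).\label{G2}
\end{gather}
In \eqref{G2}, $z$ and $w$ lie in the same closed half-plane, $|z|\ge2$ and $|z-w|\le1$.

Take $\delta=1/(72C_0)$ and let $\widehat M=Me^G$. We claim that
\begin{equation}\label{Mhat}
\|\widehat M(w)^{-1}\widehat M(z)\|\le Cq(z,w)\qquad\text{for all }z,w.
\end{equation}
This is clear for bounded $z,w$. If $|z-w|\ge1$, then $\jp z+\jp w\le CD^3$. In that case \eqref{M1} contributes at most $C(1+D)^{1/4}$, and by \eqref{G1} the factors $e^{\pm G}$ contribute at most $C(1+D)^{1/12}$.

It remains to treat $|z-w|<1$ with $|z|$ large. If $\tau_k(z)/\tau_j(w)$ is close to $\omega^{\pm1}$, the entry \eqref{M2} is $\bigO(|z|^{-1/3})$, which absorbs the factors $e^{\pm G}$. Otherwise $\tau_k$ continues into $\tau_j$ along the segment $[z,w]$. If this segment crosses $\R$, the boundary values of $g_k$ and $g_j$ there differ by $0$ or $\pm f$, and $|f|\le C$ on $\R$. So \eqref{G2} gives $|e^{g_k(z)-g_j(w)}|\le C(1+D)^{2C_0\delta}$. This proves \eqref{Mhat}.

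\medskip\noindent\emph{Step 2: an approximate solution.} Let
\[
d(w)=\min\Big\{|\re w|,\ \big||\re w|-x\big|+\eta x^{-1/3},\ \big||\re w|-x'\big|+\eta (x')^{-1/3}\Big\}.
\]
Fix a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,c_0]$ and to $0$ on $[2c_0,\infty)$. Set
\[
\chi_1(w)=\chi\big(|\im w|/d(w)\big),\qquad \chi_2(w)=1-\chi\big(|\im w|/|\re w|\big).
\]
Admissibility gives $d(a)\le C|\im a|$ for $a\in\Gamma_j$, and $d$ is $1$-Lipschitz. So if $c_0$ is a small absolute constant, then $|w-a|\ge|\im a|/2$ whenever $a\in\Gamma_j$ and $\chi_1(w)\ne0$. It follows that $f$ is analytic, with $|f|\le C$, on the support of $\chi_1$.

In the side sectors define $B=I+e_l(\varsigma\alpha e_1+\beta e_{l'})^{\sf T}$, where
\[
\alpha=\chi_1e^{-f}+\chi_2e^{g_1-g_l},\qquad \beta=1-\chi_2+\chi_2e^{g_{l'}-g_l}.
\]
Elsewhere let $B=I$. Put $P=\Psi e^GB=\widehat Me^\Theta B$.

Near the diagonals $B=e^{-G}Je^G$, so $P=\Psi^0e^G$ has no jump there. Near $\R\setminus\{0\}$ we have $B=EJE^{-1}$ with $E=\diag(e^f,1,1)$. The entries of $e^GE=\diag(e^{h(\tau_k)})$ are exchanged across $\R$ in the same way as the columns of $\Psi$. Hence $\Psi e^GEJ$ has the same jump as $\Psi^0$, and $P$ satisfies \eqref{jump}.

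Off $\R$, the traceless matrix $W=(\bar\partial P)P^{-1}$ satisfies $\widehat M^{-1}W\widehat M=e^\Theta(\bar\partial B)e^{-\Theta}$. We claim that
\begin{equation}\label{Omega}
\Omega(w):=\|\widehat M^{-1}W\widehat M\|(w)\le C\eta^{-1/4}\big(|w|^{-2/3}+|w|^{1/3}\big)e^{-c\Delta(w)}.
\end{equation}
On the support of $\bar\partial\chi_1$ we have $|\im w|\asymp d(w)$, and on that of $\bar\partial\chi_2$ we have $|\im w|\asymp|w|$. On both, $\Delta(w)\le C|\im w|\jp w^{1/3}$, so \eqref{decay} supplies the factor $e^{-c\Delta}$. There are two cases.
\begin{itemize}
\item If $|\re w|\le x/2$, then $\chi_1+\chi_2=1$ and $\bar\partial\chi_2=\bigO(1/|w|)$. Moreover $h(\tau_j)-h(\tau_k)=\bigO(|w/x|^{1/3})$, so $e^{g_1-g_l}-e^{-f}$ and $e^{g_{l'}-g_l}-1$ are of that order. Since $x^{-1/3}\le\eta^{-1/4}$, we get \eqref{Omega}.
\item If $|\re w|>x/2$, then $d(w)|w|^{1/3}\ge c\eta$. Thus $\bar\partial\chi_1=\bigO(|w|^{1/3})$, and \eqref{decay} supplies an extra factor $e^{-c\eta}$. The coefficients of $\bar\partial\chi_2$ grow at most polynomially by \eqref{G1}, and they come with a factor $e^{-c|w|^{4/3}}$. Again \eqref{Omega} follows.
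\end{itemize}
We deduce that
\begin{equation}\label{Iz}
\mathcal I(z):=\int_{\mathbb C}\frac{q(z,w)^2(1+\Delta(w))\,\Omega(w)}{|z-w|}\,d^2w\le C\eta^{-1/4}(1+\Delta(z))^{-1/12}.
\end{equation}
Indeed, put $\varrho=|z-w|\jp w^{1/3}$. Then $(1+D(z,w))^{3/4}\le C(1+\varrho)$, and $1+\Delta(z)\le(1+D(z,w))(1+\Delta(w))$. So \eqref{Iz} reduces to a uniform bound on
\[
\int(1+\varrho^{-1})(1+|w|^{-2/3})e^{-c\Delta(w)}\jp w^{2/3}d^2w .
\]
To get this bound, split the plane according to the $D$-nearest point $\xi\in\{0,\pm x,\pm x'\}$, and substitute $w=\xi+\jp\xi^{-1/3}w'$. The integrand then decays exponentially in $|w'|$, and its two singularities have total order $5/3<2$.

\medskip\noindent\emph{Step 3: the exact solution.} Fix $z_0\notin\R$ and consider the equation
\begin{equation}\label{Req}
R(z)=I-\frac1\pi\int_{\mathbb C}R(w)W(w)\Big(\frac1{z-w}-\frac1{z_0-w}\Big)d^2w
\end{equation}
for continuous $R$, with the norm $\sup_z\|\widehat M(z_0)^{-1}R(z)\widehat M(z)\|/q(z_0,z)$. By \eqref{Mhat}, the constant function $I$ has norm at most $C$. The triangle inequality for $D$ gives
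\[
q(z_0,w)q(w,z)\le q(z_0,z)\min\{q(z,w),q(z_0,w)\}^2 .
\]
Hence the integral operator in \eqref{Req} has norm at most $C\sup\mathcal I\le\frac12$ for large $\eta$. So \eqref{Req} has a solution of norm at most $C$, and $R(z_0)=I$.

Since $W\in L^{5/2}$ decays faster than any power, $R$ belongs to the Sobolev space $W^{1,5/2}_{\rm loc}$, $\bar\partial R=-RW$, and $R=R(\infty)+\bigO(1/z)$. The function $\det R$ is entire and bounded, hence equal to $1$. Therefore $\Phi=RP$ is invertible, analytic off $\R$, bounded near $0$, and satisfies \eqref{jump}.

In the rest of this step and in Step 4, the estimates are qualitative and may depend on $f$. Let $Y=\Phi(\Psi^0)^{-1}=RMe^G(e^\Theta BJ^{-1}e^{-\Theta})M^{-1}$. As $z\to\infty$, \eqref{decay} and $f=\bigO(z^{-2})$ give
\[
e^G(e^\Theta BJ^{-1}e^{-\Theta})=\diag(e^{h(\tau_k)})+\bigO(z^{-2}).
\]
The entries of $M_0\diag(e^{h(\tau_k)})M_0^{-1}$ are $\frac13\sum_k\tau_k^{i-j}e^{h(\tau_k)}$. They are single-valued and $\bigO(z^{2/3})$, hence analytic at $\infty$. Thus $Y=Y(\infty)+\bigO(1/z)$, and $\det Y=1$. By Liouville's theorem, a change of $z_0$ multiplies $\Phi$ on the left by a constant matrix. In particular,
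\[
\mathfrak m=[\Phi^{-1}\Phi']_{11}
\]
does not depend on $z_0$.

\medskip\noindent\emph{Step 4: a differential identity.} Define $K_f$ as in Theorem \ref{thm:BK}(2), with $\Phi$ in place of $\Psi^0$. The functions $\Phi e_1$ and $\mathbf b^{\sf T}\Phi^{-1}$ are entire. We have $\Phi=(YM)e^\Theta J$, and $YM$ also satisfies \eqref{M1}. In the side sectors, $Je_1=e_1+\varsigma e_l$ and $\mathbf b^{\sf T}J^{-1}=(e_l-\varsigma e_1)^{\sf T}$. Cauchy's estimate on circles of radius $\jp z^{-1/3}$ therefore gives
\[
\mathfrak m(z)=\bigO(\jp z^{1/3}),\qquad |K(\xi,\xi')|+|K_f(\xi,\xi')|=\bigO\big(\jp\xi^{1/3}\jp{\xi'}^{1/3}e^{\re\theta_1(\xi)-\re\theta_1(\xi')}\big).
\]
The exponential factor is removed by conjugation, and $\int|e^f-1|\jp\xi^{2/3}d\xi<\infty$. So the classical Fredholm theory of bounded kernels on a finite measure space applies, and $\E\exp\sum_kf(x_k)=\det(1+K(e^f-1))$.

The function $Y$ is bounded, and $Y_+-Y_-=(e^f-1)\Phi e_1\mathbf b^{\sf T}(\Psi^0)^{-1}$. For nonreal $z,w$, Cauchy's formula gives
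\[
\frac{Y(z)-Y(w)}{z-w}=\frac1{2\pi i}\int_\R\frac{Y_+(\xi)-Y_-(\xi)}{(\xi-z)(\xi-w)}d\xi .
\]
Multiply by $\mathbf b^{\sf T}\Phi(w)^{-1}/(2\pi i)$ on the left and by $\Psi^0(z)e_1$ on the right, and let $z,w$ tend to $\R$. We obtain the resolvent identity $K=K_f+K(e^f-1)K_f$ of \cite{IIKS}. In particular the determinant is nonzero. Also, \eqref{jump} gives $\mathfrak m_-(\xi)-\mathfrak m_+(\xi)=2\pi ie^{f(\xi)}K_f(\xi,\xi)$.

Apply all this to $\kappa f$ for $0\le\kappa\le1$, and write $\mathfrak m^\kappa$ for the resulting function. Closing the contours around the arcs $\Gamma_j$, across which $f_j$ jumps by $1$, we find
\begin{equation}\label{diffid}
\frac d{d\kappa}\log\E\, e^{\kappa\sum_kf(x_k)}=\int_\R f\,\frac{\mathfrak m^\kappa_--\mathfrak m^\kappa_+}{2\pi i}\,d\xi=\frac\pi{\sqrt2}\sum_j\frac{\lambda_j}{2\pi i}\int_{\Gamma_j}\mathfrak m^\kappa(z)\,dz .
\end{equation}

\medskip\noindent\emph{Step 5: integration.} We return to uniform estimates. Let $z_0\in\Gamma_j$ and $H=|\im z_0||z_0|^{1/3}$, so that $H\ge c\eta$. On the disc $|z-z_0|\le|\im z_0|/2$ we have $D(z,z_0)\le CH$ and $\Delta(z)\ge cH$. Hence $q(z_0,w)\le Cq(z,w)(1+\Delta(w))$, and the same holds with $z$ and $z_0$ exchanged. By \eqref{Req} and \eqref{Iz},
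\[
\|\widehat M(z_0)^{-1}(R(z)-I)\widehat M(z)\|\le C(\mathcal I(z)+\mathcal I(z_0))\le CH^{-1/12}.
\]
Moreover $e_1^{\sf T}B^{-1}=e_1^{\sf T}$, and on the disc $e^\Theta Be_1=e^{\theta_1}(e_1+\bigO(e^{-cH}))$ and $|g_1(z)-g_1(z_0)|\le C$. Using \eqref{M2}, \eqref{Mhat} and $|z_0|^{-1/3}\le H^{-1/4}$, we get
\[
e^{(\theta_1+g_1)(z_0)-(\theta_1+g_1)(z)}\,[\Phi(z_0)^{-1}\Phi(z)]_{11}=\frac13\Big(\frac{\tau_1(z)}{\tau_1(z_0)}+1+\frac{\tau_1(z_0)}{\tau_1(z)}\Big)+\bigO(H^{-1/12}).
\]
The left side and the main term are analytic in the disc, and the main term has zero derivative at $z_0$. Cauchy's estimate, with $\kappa f$ in place of $f$, gives
\[
\mathfrak m^\kappa(z_0)=\theta_1'(z_0)+\kappa g_1'(z_0)+\bigO\big(H^{-1/12}/|\im z_0|\big).
\]
The integral of the error over $\Gamma_j$ is $\bigO(\eta^{-1/12})$. The contour deformation used in \eqref{diffid}, applied to $\theta_1'$, gives $\frac1{2\pi i}\int_{\Gamma_j}\theta_1'dz=\int_0^\infty f_j\,d\mu$.

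Finally, $g_1=\frac\pi{\sqrt2}\sum_k\lambda_kg^{(k)}$, where
\[
g^{(k)}(z)=\frac1{2\pi i}\log\frac{t^4+t^2\zeta_k^2+\zeta_k^4}{t^4+t^2\bar\zeta_k^2+\bar\zeta_k^4},\qquad t=\tau_1(z).
\]
This function is even and commutes with complex conjugation. Since $\zeta_j^2=\omega z_j^{2/3}$,
\[
\frac1{2\pi i}\int_{\Gamma_j}dg^{(k)}=-\frac2\pi\im g^{(k)}(z_j)=\frac2{\pi^2}\,\mathcal C(z_j,z_k).
\]
Integrating \eqref{diffid} over $\kappa\in[0,1]$ completes the proof.
\end{proof}

\subsection*{Two probabilistic lemmas}

We need a probability density $\gamma$ on $\R$ such that
\begin{equation}\label{gamma}
\gamma(x)\asymp\jp x^{-200},\qquad \operatorname{supp}\hat\gamma\subset[-1,1],\qquad |\gamma^{(j)}|\le\gamma\quad\text{for all }j\ge1 .
\end{equation}
To construct it, let $\gamma_0(x)=\big(\frac{\sin x}x\big)^{200}+\big(\frac{\cos x}{x-\pi/2}\big)^{200}$. This function has a compactly supported Fourier transform and is comparable to $\jp x^{-200}$ on $\R$. It satisfies $|\gamma_0(x+\zeta)|\le Ce^{400|\zeta|}\gamma_0(x)$ for $x\in\R$ and $\zeta\in\mathbb C$. Cauchy's estimate on $|\zeta|=j$ gives $|\gamma_0^{(j)}|\le C^j\gamma_0$. So a normalized dilation of $\gamma_0$ satisfies \eqref{gamma}.

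\begin{lemma}\label{lem:compare}
Let $U,U'$ be random vectors in $\R^d$. Suppose that $\E e^{i\xi\cdot U}=F(\xi)\,\E e^{i\xi\cdot U'}$ for $\xi\in\R^d$, where $F$ is entire and $|F|\le K_0$ on $\{\xi\in\mathbb C^d:\sum|\xi_i|\le\delta_0\}$. Let $Z_1,\dots,Z_d$ be independent with density $\gamma$, and independent of $U,U'$. Let $\sigma_i>0$ satisfy $s:=\sum\sigma_i^{-1}\le\delta_0/(2e)$. Then the densities $\phi$ of $(U_i+\sigma_iZ_i)_i$ and $\tilde\phi$ of $(U'_i+\sigma_iZ_i)_i$ satisfy
\[
|\phi-\tilde\phi|\le\frac{2eK_0s}{\delta_0}\,\tilde\phi\qquad\text{everywhere on }\R^d.
\]
\end{lemma}

\begin{proof}
Write $F=\sum_\alpha F_\alpha\xi^\alpha$, with $F_0=1$. For $|\alpha|=j\ge1$, Cauchy's estimate on the polydisc with radii $\delta_0\alpha_i/j$ gives
\[
|F_\alpha|\le K_0\delta_0^{-j}j^j/\alpha^\alpha\le K_0(e/\delta_0)^jj!/\alpha! .
\]
By the multinomial theorem, $\sum_{|\alpha|=j}|F_\alpha|\sigma^{-\alpha}\le K_0(es/\delta_0)^j$. The Fourier transforms of $\phi$ and $\tilde\phi$ are supported in the box $|\xi_i|\le\sigma_i^{-1}$, so Fourier inversion gives $\phi=\sum_\alpha F_\alpha(i\partial)^\alpha\tilde\phi$. By \eqref{gamma}, $|\partial^\alpha\tilde\phi|\le\sigma^{-\alpha}\tilde\phi$. It remains to sum over $j\ge1$.
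\end{proof}

From now on, Brownian motions and bridges have variance parameter $\frac12$. Put
\[
\psi_T(t)=(1+\min\{t,T-t\})^{2/5}.
\]
The next estimate is of a classical type \cite{Br}; we include a proof to have it in the uniform form that we need.

\begin{lemma}\label{lem:bridge}
Fix $\kappa\in\R$. Let $\beta$ be a Brownian bridge from $0$ to $0$ on $[0,T]$, where $T\ge1$. Let $\lambda$ be affine, with $\lambda(0),\lambda(T)>0$. Then, with constants depending only on $\kappa$,
\[
\PP\big(\beta\le\lambda+\kappa(\psi_T-1)\text{ on }[0,T]\big)\asymp\min\{1,\lambda(0)\lambda(T)/T\}.
\]
\end{lemma}

\begin{proof}
For $\kappa=0$ the probability equals $1-e^{-4\lambda(0)\lambda(T)/T}$. By monotonicity, it suffices to prove the upper bound for $\kappa>0$ and the lower bound for $\kappa<0$.

The measure $\varpi=-\psi_T''$ on $(0,T)$ is positive, and both $\int\min\{t,T-t\}^{1/2}d\varpi$ and $\int(\psi_T')^2dt$ are bounded uniformly in $T$. By the Cameron--Martin formula, the ratio of our probability to $\PP(\beta\le\lambda)$ is comparable to
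\[
\E\Big[\exp\Big(-2\kappa\int\beta\,d\varpi\Big)\,\Big|\,\beta\le\lambda\Big].
\]
Under the conditioning, $\lambda-\beta$ is a three-dimensional Bessel bridge. It can be realized as the norm of a Brownian bridge in $\R^3$ between random points of norms $\lambda(0)$ and $\lambda(T)$. The triangle inequality then gives $-\beta\le|\vec\beta|$, where $\vec\beta$ is a bridge from $0$ to $0$ in $\R^3$. By Jensen's inequality, each exponential moment of $\int|\vec\beta|\,d\varpi$ is bounded uniformly in $T$. Both bounds follow.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:block}}

Fix $A$, the sign, and $\epsilon\in(0,\frac1{10}]$. We will choose a large integer $L$ and a large number $\sigma$ in terms of $A$ and $\epsilon$. Unless stated otherwise, constants may depend on these parameters, and $n$ is large in terms of them.

\paragraph{The walks.} Let $\nu=n-L$ and $\varphi_t=e^{-t}/20$. For $v\in[n,n+1]$ and integers $1\le t\le\nu$, let $[v]_t$ be the largest point of $n+\varphi_t\mathbb Z$ not exceeding $v$. Set
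\[
z_t(v)=\exp\big(\tfrac34[v]_t+i\varphi_t\big),\qquad S_t(v)=\pm X(z_t(v)),\qquad S_0(v)=0 .
\]
The points $z_t(v)$ are $\eta$-admissible over $|z_\nu(v)|$, with $\eta=e^L/20$. Let $v'$ be a second point, possibly in another interval $[n',n'+1]$; its parameters carry a prime. Define the branching time
\[
b=b(v,v')=\min\big\{\nu,\lfloor\log^+|v-v'|^{-1}\rfloor\big\}.
\]
By \eqref{cov},
\begin{equation}\label{tree}
\mathcal C(z_t(v),z_{t'}(v'))=\tfrac12\min\{t,t',b\}+\bigO(1),
\end{equation}
with an absolute constant. The main term is the covariance of $B_t$ and $B'_{t'}$, where $B,B'$ are Brownian motions that agree up to time $b$ and move independently afterwards.

For a parameter $y\in[1,(A+1)\nu]$, put
\[
\ell=\tfrac34\log\nu,\qquad a=\frac{m(\nu)+y}\nu,\qquad V_t(v)=S_t(v)-at,\qquad \bar y(t)=y\Big(1-\frac t\nu\Big),\qquad\psi=\psi_\nu .
\]
Then $\frac12\le a\le A+2$, $a-y/\nu=1-\ell/\nu$, and $p(\nu,y)=y\nu^{-3/2}e^{(1-a^2)\nu}$.

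\paragraph{A majorant.} For $z=re^{i\varphi}$ and $w\in\R$, write $F_\varphi(w)=f_z(re^w)$. We have $F_\varphi(w)=\frac1\pi\sum_{j\ge1}j^{-1}e^{-2jw}\sin(2j\varphi)$ for $w>0$, and
\begin{equation}\label{poisson}
F_\varphi(w)+F_\varphi(-w)=1-\frac{2\varphi}\pi,\qquad -F_\varphi'(w)=\frac{\sin2\varphi}{\pi(\cosh2w-\cos2\varphi)}\asymp\frac\varphi{\varphi^2+\sinh^2w}.
\end{equation}
There is an absolute constant $C_*$ such that, for $|w_0|\le\varphi\le\frac1{20}$,
\[
|2F_\varphi(w)-F_{2\varphi}(w)-1_{w\le w_0}|\le C_*\big(F_\varphi(w-\varphi)-F_\varphi(w+\varphi)\big).
\]
Indeed, the bracket on the right is comparable to $\varphi^2/(\varphi^2+\sinh^2w)$. The left side is bounded for $|w|\le\varphi$, and for $|w|>\varphi$ it is at most $C\varphi^3\sum_jj^2e^{-2j|w|}\le C\varphi^2/\sinh^2w$. For $r\ge1$, the integral of the right side against $|d\mu(re^w)|$ is $\bigO(\varphi r^{4/3})$. Taking $z=z_\nu(v)$ and $\varphi=\varphi_\nu$, we obtain the deterministic bound
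\begin{equation}\label{major}
\pm\mathcal H(v)\le S^*(v)+C_1,\qquad S^*(v)=\pm\big(2X(z)-X(ze^{i\varphi})\big)+C_*\big(X(ze^\varphi)-X(ze^{-\varphi})\big),
\end{equation}
where $C_1=\bigO(e^L)$. The four points in $S^*(v)$ are admissible over $|z|$, and each satisfies \eqref{tree} in place of $z_\nu(v)$. Their coefficients sum to $\pm1$. So the one-walk estimates in the next two paragraphs remain valid when $S_\nu(v)$ is replaced by $S^*(v)$.

\paragraph{Comparison with Brownian motion.} Let $\QQ_{v,t}$ and $\QQ^{v,v'}$ be the probability measures whose densities with respect to $\PP$ are proportional to
\[
e^{2aV_t(v)}\qquad\text{and}\qquad e^{2aV_\nu(v)+2a'(V_{\nu'}(v')-V_b(v'))}.
\]
We use $\QQ^{v,v'}$ in two cases: when $n=n'$ and $a=a'$, and when $|n-n'|\ge L$, so that $b=0$. By Proposition \ref{prop:laplace} and \eqref{tree}, the normalizing constants satisfy
\begin{equation}\label{norm}
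\E e^{2aV_t(v)}\asymp e^{-a^2t},\qquad \E e^{2aV_\nu(v)+2a'(V_{\nu'}(v')-V_b(v'))}\asymp e^{-a^2\nu-a'^2(\nu'-b)}.
\end{equation}
By Proposition \ref{prop:laplace} and the second part of \eqref{cov}, we can choose $L$ so large that
\begin{equation}\label{factor}
\E e^{2aV_\nu(v)+2a'V_{\nu'}(v')}\le(1+\epsilon)\,\E e^{2aV_\nu(v)}\,\E e^{2a'V_{\nu'}(v')}\qquad\text{if }|n-n'|\ge L.
\end{equation}

Let $\QQ$ be $\QQ_{v,t_1}$ or $\QQ^{v,v'}$. Let $U$ be a vector whose coordinates are real linear combinations of the $V_t(v)$ with $t\le t_1$ in the first case, and of the $V_t(v)$ and $V_t(v')$ in the second. Assume that each combination has coefficients of $\ell^1$ norm at most $2$. Let $U'$ be formed from $B$ and $B'$ in the same way. Then
\[
\big|\E_\QQ e^{i\xi\cdot U}/\E e^{i\xi\cdot U'}\big|\le K_0\qquad\text{for complex $\xi$ with }\textstyle\sum|\xi_i|\le\delta_0,
\]
where $K_0$ and $\delta_0$ depend only on $A$ and $\rho$. To see this, apply Proposition \ref{prop:laplace}. The coefficients have bounded $\ell^1$ norm, so replacing $\mathcal C$ by the main term in \eqref{tree} changes the exponent by $\bigO(1)$. For Brownian motions, our changes of measure add exactly the drifts $at$ and $a't$, and these have been subtracted in $V$. Thus Lemma \ref{lem:compare} applies.

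We observe the walks at the sparse set of times
\[
\mathcal T=\{j^3,\ \nu-j^3:\ j\in\mathbb Z_{\ge0},\ j^3\le\nu/2\}.
\]
The gap of $\mathcal T$ containing $t$ has length $\bigO(\psi(t)^{5/3})$. Let $\sigma_t=\sigma\psi(t)^{7/8}$, so that $\sum_{t\in\mathcal T}\sigma_t^{-1}\le C/\sigma$ with an absolute constant. Define
\[
\widetilde V_t=V_t+\sigma_tZ_t,\qquad\widetilde B_t=B_t+\sigma_tZ_t\qquad(t\in\mathcal T),
\]
where the $Z_t$ are independent with density $\gamma$, and each walk has its own independent noise. By Lemma \ref{lem:compare}, we can choose $\sigma$ so large that
\begin{equation}\label{comp}
\text{the $\QQ$-probability of any event for $\widetilde V$ is within a factor $1\pm\epsilon$ of its probability for $\widetilde B$.}
\end{equation}
This holds for one walk up to time $t_1$ under $\QQ_{v,t_1}$, and for both walks jointly under $\QQ^{v,v'}$. We may also include one more coordinate of the kind described above, with its own noise $\sigma Z$.

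The size of the noise is controlled by $\Xi=\max_{t\in\mathcal T}(|\sigma_tZ_t|-\psi(t))_+$. By \eqref{gamma},
\begin{equation}\label{noise}
\PP(\Xi>h)\le C\sum_{t\in\mathcal T}(\psi(t)+h)^{-199/8}\le Ch^{-20},\qquad \PP\big(|\sigma_tZ_t|\le\tfrac14\psi(t)\text{ for all }t\in\mathcal T\big)\ge c.
\end{equation}

\paragraph{Barrier estimates.} Let $0\le b\le\nu/4$ and $h\ge1$, and let $t_1\in\mathcal T$ with $t_1\ge\nu/2$. Put $k=h+b+\nu-t_1$. We claim that
\begin{equation}\label{ballot}
\PP\big(B_t-B_b\le\bar y(t)+h+3\psi(t)\text{ for }t\in\mathcal T\cap[b,t_1],\ B_{t_1}-B_b\ge-h\big)\le Ck^3y\nu^{-3/2}.
\end{equation}
The barrier is concave, so on this event the linear interpolation of $B-B_b$ between the times in $\{b\}\cup(\mathcal T\cap[b,t_1])$ also stays below it. The bridges between these times are independent of the interpolation. A bridge near time $t$ exceeds $\psi$ with probability at most $\exp(-c\psi(t)^{1/3})$, so with probability at least $c$ none of them does. At the cost of a constant factor, we may therefore impose the constraint on all of $[b,t_1]$, with $4\psi$ in place of $3\psi$.

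Now $\psi(t)\le\psi_{t_1-b}(t-b)+k$ and $\bar y(t_1)\le Ck$. Condition on $B_{t_1}-B_b$, which lies in $[-k,Ck]$ and has density at most $C\nu^{-1/2}$. Lemma \ref{lem:bridge}, with $\lambda(0)\le y+Ck$ and $\lambda(T)\le Ck$, gives \eqref{ballot}.

Let $\mathcal U(t_1,h)$ be the set of paths $V$ such that $V_t\le\bar y(t)+h+\psi(t)$ for $t\in\mathcal T\cap[0,t_1]$, and $V_{t_1}\ge-h$. Suppose that $t_1\ge\nu/2$ and $\QQ=\QQ_{v,t_1}$, or that $t_1=\nu$ and $\QQ=\QQ^{v,v'}$. Then
\begin{equation}\label{Q1}
\QQ\big(V(v)\in\mathcal U(t_1,h)\big)\le C(h+\nu-t_1)^3y\nu^{-3/2}.
\end{equation}
To prove this, intersect with the independent event $\{\Xi=0\}$, which has probability at least $c$. Then $\widetilde V$ satisfies the constraints relaxed by $\psi$. Pass to $\widetilde B$ by \eqref{comp}. Removing the noise relaxes the constraints by a further $\psi+\Xi$. Now apply \eqref{ballot} conditionally on $\Xi$, with $b=0$ and with $h+\Xi+2\psi(t_1)$ in place of $h$, and average using \eqref{noise}.

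The same argument applies to two walks with $n=n'$ and $b\le\nu/4$. In that case we also condition on $B_b$, add $|B_b|$ to $h$, and use the independence of the increments after time $b$. This gives
\begin{equation}\label{Q2}
\QQ^{v,v'}\big(V(v),V(v')\in\mathcal U(\nu,h)\big)\le C(h+b)^6y^2\nu^{-3}.
\end{equation}

\begin{proof}[Proof of (i)]
Take $y=y_n-C_1-1$, and use $S^*(v)$ in place of $S_\nu(v)$. We may assume $y\ge1$, since otherwise $p_n\ge c$. On $E_n$, \eqref{major} gives a point $v$ with $V_\nu(v)>1=\bar y(\nu)+\psi(\nu)$. So there is a first time $t\in\mathcal T$ at which $V_t(v)>\bar y(t)+\psi(t)$.

As $v$ varies, the tuple $([v]_j)_{j\le t}$ takes $\bigO(e^t)$ values. We use \eqref{norm} and split according to the size of the overshoot at time $t$. This yields
\[
\PP(E_n)\le C\sum_{t\in\mathcal T}e^{(1-a^2)t-2a\bar y(t)-\psi(t)}\sum_{h=1}^\infty e^{-h}\sup_v\QQ_{v,t}\big(V(v)\in\mathcal U(t,h)\big).
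\]
Since $a^2-2ay/\nu\le(a-y/\nu)^2=(1-\ell/\nu)^2$, we have
\[
e^{(1-a^2)t-2a\bar y(t)}\le Ce^{(1-a^2)\nu}\,\nu^{-\frac32(1-t/\nu)}.
\]
For $t<\nu/2$, bound the probability by $1$ and use $\nu^{t/\nu}\le1+t$. For $t\ge\nu/2$, use \eqref{Q1}. We obtain
\[
\PP(E_n)\le Cp(\nu,y)\sum_{t\in\mathcal T}(1+\min\{t,\nu-t\})^3e^{-\psi(t)}\le Cp_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
We now use the original walks. For a large constant $K_1$, define the events
\begin{align*}
\widetilde{\mathcal A}(v)&=\big\{\widetilde V_t(v)\le\tfrac12\bar y(t)+4-3\psi(t)\text{ for }t\in\mathcal T,\ |\widetilde V_\nu(v)|\le1\big\},\\
\mathcal A(v)&=\widetilde{\mathcal A}(v)\cap\big\{V_t(v)\le\tfrac12\bar y(t)+K_1-\psi(t)\text{ for }t=0,1,\dots,\nu,\ V_\nu(v)\ge-K_1\big\}.
\end{align*}

\noindent\emph{Step 1: one walk.} Let $\pi_n$ be the probability of $\widetilde{\mathcal A}$ when $\widetilde V$ is replaced by $\widetilde B$. That event occurs if the following three independent events do:
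\begin{itemize}
\item $|\sigma_tZ_t|\le\frac14\psi(t)$ for all $t\in\mathcal T$;
\item $B_\nu\in[-\frac12,0]$;
\item the bridge $B_t-\frac t\nu B_\nu$ stays below $\frac12\bar y+\frac34-\frac{13}4(\psi-1)$.
\end{itemize}
By \eqref{noise} and Lemma \ref{lem:bridge}, $\pi_n\ge cy\nu^{-3/2}$.

Write $\QQ=\QQ_{v,\nu}$. We claim that $K_1$ can be chosen, independently of $n$, $v$ and $y$, so that
\begin{equation}\label{one}
\QQ(\mathcal A(v))\ge(1-2\epsilon)\pi_n .
\end{equation}
By \eqref{comp}, $\QQ(\widetilde{\mathcal A})\ge(1-\epsilon)\pi_n$. On $\widetilde{\mathcal A}$ we have $V_t\le\frac12\bar y(t)+4+\Xi-2\psi(t)$ for $t\in\mathcal T$, and $V_\nu\ge-2-\Xi$. In particular $V\in\mathcal U(\nu,4+\Xi)$. So \eqref{Q1} and \eqref{noise} give $\QQ(\widetilde{\mathcal A},\ \Xi>K_1/4)\le C\pi_n/K_1$.

Let the superscript $\circ$ denote linear interpolation between the times of $\mathcal T$. We have $\psi^\circ\ge\frac34\psi-C$. Hence, for large $K_1$, on $(\widetilde{\mathcal A}\setminus\mathcal A)\cap\{\Xi\le K_1/4\}$ there is an integer $t$ with
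\[
V_t-V_t^\circ\ge r_t:=\tfrac12(K_1+\psi(t)).
\]
Use $V_t-V_t^\circ$ as the extra coordinate in \eqref{comp}, and note that $\PP(Z\ge0)\ge c$. The Gaussian variable $B_t-B_t^\circ$ is independent of $\widetilde B$, and its variance is $\bigO(r_t^{5/3})$. Therefore
\[
\QQ\big(\widetilde{\mathcal A},\ V_t-V^\circ_t\ge r_t\big)\le C\pi_n\,\PP(B_t-B_t^\circ+\sigma Z\ge r_t)\le C\pi_nr_t^{-20}.
\]
The sum over $t$ is at most $C\pi_n/K_1$. This proves \eqref{one}. From now on $K_1$ is fixed, and constants may depend on it.

\medskip\noindent\emph{Step 2: the second moment.} Take $y=y_n+L+K_1+1$, so that $p(\nu,y)\asymp p_n$. Let $\mathcal L_n=(n+\varphi_\nu\mathbb Z)\cap[n+\frac13,n+\frac23]$, and put
\[
\mathcal N_n=\sum_{v\in\mathcal L_n}e^{2aV_\nu(v)}1_{\mathcal A(v)},\qquad w_n=\pi_n\sum_{v\in\mathcal L_n}\E e^{2aV_\nu(v)}.
\]
By \eqref{norm} and \eqref{one}, $w_n\ge cp_n$ and $\E\mathcal N_n\ge(1-2\epsilon)w_n$. Enlarging $\mathcal A$ to $\widetilde{\mathcal A}$ and using \eqref{factor} and \eqref{comp}, we also get
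\begin{equation}\label{far}
\E[\mathcal N_n\mathcal N_{n'}]\le(1+\epsilon)^2w_nw_{n'}\qquad\text{if }|n-n'|\ge L.
\end{equation}

We next bound $\E\mathcal N_n^2$. There are $\bigO(e^{2\nu-b})$ pairs in $\mathcal L_n^2$ with branching time $b$. On $\mathcal A(v')$ we have $2aV_b(v')\le a\bar y(b)-\psi(b)+C$. Let $Q_b$ be the maximum of $\QQ^{v,v'}(V(v),V(v')\in\mathcal U(\nu,K_1))$ over these pairs. By \eqref{norm},
\[
\E\mathcal N_n^2\le C\sum_{b=0}^\nu e^{(1-a^2)(2\nu-b)+a\bar y(b)-\psi(b)}Q_b
\le Ce^{(1-a^2)\nu}\sum_{b=0}^\nu\nu^{\frac32(1-b/\nu)}e^{-\frac12\bar y(b)-\psi(b)}Q_b .
\]
The second inequality holds because $1-a^2+ay/\nu=(\ell-y+a\ell)/\nu\le(2\ell-y/2)/\nu$.

For $b>\nu/4$, use \eqref{Q1} and $\nu^{1-b/\nu}\le1+\nu-b$. For $b\le\nu/4$, use \eqref{Q2} and $ye^{-\bar y(b)/2}\le C$. Each part of the last sum is then $\bigO(y\nu^{-3/2})$. Hence $\E\mathcal N_n^2\le Cp_n\le Cw_n$.

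Let $\mathcal J$ be finite and $w=\sum_{n\in\mathcal J}w_n$. For $|n-n'|<L$ use $2\mathcal N_n\mathcal N_{n'}\le\mathcal N_n^2+\mathcal N_{n'}^2$, and for the other pairs use \eqref{far}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\PP\big(\mathcal N_n>0\text{ for some }n\in\mathcal J\big)\ge\frac{(1-2\epsilon)^2w^2}{(1+\epsilon)^2w^2+Cw}.
\end{equation}

\medskip\noindent\emph{Step 3: removing the smoothing.} If $\mathcal N_n>0$, then some $v\in\mathcal L_n$ satisfies
\[
S_\nu(v)\ge m(\nu)+y-K_1\ge m(n)+y_n+1.
\]
Integration by parts gives
\[
S_\nu(v)=\int_\R\big(-F'_{\varphi_\nu}(u)\big)\big(\pm\mathcal H(v+\tfrac43u)\big)du.
\]
By \eqref{poisson}, the kernel is positive, has mass at most $1$, and is $\bigO(\varphi_\nu e^{-2|u|})$ for $|u|\ge\frac14$. So if $\mathcal N_n>0$ and $E_n$ fails, then
\[
\Upsilon_n:=\frac34\int_\R e^{-\frac32|u-n|}|\mathcal H(u)|\,du\ge ce^n .
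\]
By \eqref{mom} and the monotonicity of $N$, we have $\E e^{|\mathcal H(u)|}\le C(1+e^{u/4})$ for all $u\in\R$. Jensen's inequality then gives $\E e^{\Upsilon_n}\le Ce^{n/4}$. Therefore
\[
\PP(\{\mathcal N_n>0\}\setminus E_n)\le C\exp(-ce^n).
\]
Since $p_n\ge e^{-Cn}$, the sum of these errors over $\mathcal J$ is $o(1)\min\{1,\sum_{\mathcal J}p_n\}$ as $\min\mathcal J\to\infty$.

Part (ii) now follows from \eqref{CS} with $\epsilon=\frac1{10}$, first for finite $\mathcal J$ and then by monotone convergence. If $\sum_{\mathcal J}p_n=\infty$, apply \eqref{CS} to $\mathcal J\cap[n_1,n_2]$, and let $n_2\to\infty$ and then $n_1\to\infty$. We find that infinitely many $E_n$ occur with probability at least $(1-2\epsilon)^2/(1+\epsilon)^2$. The events $E_n$ do not depend on $\epsilon$, so letting $\epsilon\to0$ proves (iii).
\end{proof}

\end{document}
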